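# The Price of a Snapshot: Tight Direction–Memory Trade-offs for Zeroth-Order Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Snapshot methods reduce the variance of SGD by comparing each sampled component with itself at a reference point. VAMO (Chen and Ma, 2025) makes this comparison along $q$ zeroth-order directions, in order to save computation and memory. We determine the lowest cost of any method of this kind, for every $q\le d$ and every optimizer state of $Md$ bits, $M\ge1$. As in VAMO's analysis, a function value costs $1$ and a gradient costs $d$. For a sum of $n$ nonconvex $L$-smooth functions with initial gap $\Delta$, in high dimension and at high accuracy, the optimal cost of finding an $\epsilon$-stationary point is

$$
\widetilde\Theta\left(\frac{L\Delta}{\epsilon^2}\,\max\left\{d\sqrt n,\ \min\left\{(dn)^{2/3}q^{1/3},\ (dn)^{3/4}(q/M)^{1/4}\right\}\right\}\right).
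$$

The lower bound holds for arbitrary randomized update rules and loses no logarithms. It rests on a new Fisher information inequality for bounded-memory algorithms that revisit their data. A hybrid algorithm attains the bound up to logarithmic factors in cost and memory.

## 1 Introduction

The first-order (FO) method SVRG evaluates each randomly drawn component twice: at the current iterate, and at a snapshot where a full pass over the data was made. VAMO keeps the first evaluation and replaces all work at the snapshot by zeroth-order (ZO) estimates along $q$ directions. With $S$ snapshots and $T$ steps of batch size $b$, Chen and Ma (2025) report a cost of $O(qnS+bdT)$ and a rate of $O(1/T+(1-q/d)^2/b)$. They stress that the optimizer state is small.

This design has two adjustable resources, directions and memory. An analysis of one update rule cannot say what either is worth, because another mixing coefficient, momentum, adaptive directions or a partial gradient table might do better. What is the best that any method can do with this access to the data?

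We answer the question with the formula above, which has three regimes. Memory below $(nd/q)^{1/3}$ bits per parameter brings no polynomial gain. Beyond that threshold, the optimal cost falls as $M^{-1/4}$. It stops falling at $d\sqrt n\,L\Delta/\epsilon^2$, which is reached when $M\ge nq/d$ or $q\le d/\sqrt n$. In this accounting, ZO snapshots can therefore beat exact snapshots by a factor of up to $n^{1/6}$, and adding directions never lowers the order of the optimal cost. We also prove a trade-off between the numbers of snapshots and gradients that does not depend on their prices.

## 2 Related Work

**First-order optimization.** Write $\Lambda=L\Delta/\epsilon^2$. Nonconvex SVRG uses $O(n+n^{2/3}\Lambda)$ gradients (Reddi et al., 2016; Allen-Zhu and Hazan, 2016). Methods that evaluate a component at two arbitrary points use $\widetilde O(n+\sqrt n\Lambda)$ (Fang et al., 2018; Zhou et al., 2018). Our algorithm borrows their normalized steps and nested reference points.

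The closest lower bound is $\Omega(n+\sqrt n\Lambda)$, proved by Peng et al. (2026) for unrestricted algorithms under individual smoothness. Ours is polynomially larger for snapshot methods outside the last regime. Like them, we spread a weak signal over all components and count the stages that end early. Gated chains of hidden directions go back to Carmon et al. (2020) and Arjevani et al. (2023). Wu et al. (2026) also use registers, and concede whole stages to expensive queries, in a gradient–Hessian trade-off.

**Zeroth-order optimization.** ZO versions of SVRG and SPIDER have leading costs $dn^{2/3}\Lambda$ and $d\sqrt n\Lambda$ (Ji et al., 2019). For $q\le d/\sqrt n$, our algorithm reduces to a variant of the latter. Recent ZO lower bounds concern convex problems (Zhang et al., 2026) or stochastic oracles (Xia and Yuan, 2026).

**Memory and information.** Marsden et al. (2022) prove memory lower bounds for nonsmooth convex optimization. Closer to our setting is the work of Diakonikolas et al. (2019) on streaming distribution testing. We use their bipartite collision scheme and their observation that $B$ bits carry about $B/n$ bits of information on a random item. Their unconditional lower bound is not tight in the signal strength, and our $M^{-1/4}$ regime requires a tight dependence. We obtain one by combining Fisher information, as used by Barnes et al. (2020), with conditioning on a random subset of the data, an idea from Montanari (2008) and Raghavendra and Tan (2012).

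**Table 1.** Cost divided by $\Lambda$, under the conditions of Corollary 1.

| Method | Regime | Cost$/\Lambda$ |
|---|---|---|
| VAMO | $q=1$, $b\asymp\sigma^2/\epsilon^2$ | $O(n+d\sigma^2/\epsilon^2)$ |
| FO-SVRG | $q=d$ | $O(dn^{2/3})$ |
| Optimum | $q\ge d/\sqrt n$, $M\le(nd/q)^{1/3}$ | $\widetilde\Theta((dn)^{2/3}q^{1/3})$ |
| Optimum | $(nd/q)^{1/3}\le M\le nq/d$ | $\widetilde\Theta((dn)^{3/4}(q/M)^{1/4})$ |
| Optimum | $q\le d/\sqrt n$ or $M\ge nq/d$ | $\widetilde\Theta(d\sqrt n)$ |

## 3 Preliminaries

The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with $n\ge2$ and $f(0)-\inf f\le\Delta$.

### 3.1 Assumptions

We use the two assumptions of Chen and Ma.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

### 3.2 Convergence Notion

A method *solves the problem* if, on every such instance, its output satisfies $\|\nabla f(\bar x)\|\le\epsilon$ with probability at least $3/4$. By Markov's inequality, our lower bounds also apply to the guarantee $\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon^2/4$. Throughout, $\sigma\ge\epsilon$ and $\Lambda\ge1$.

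### 3.3 Snapshot Methods

A *probe* of $f_i$ returns its value or one directional derivative at a point.

**Definition 1.** Let $q\in\{1,\dots,d\}$ and $M\ge1$. A *$(q,M)$-method* has a state of at most $Md$ bits and a free, read-only random seed. From these it chooses one of three actions.

- **Snapshot call at $\hat x$, of cost $qn$.** The point $\hat x$ becomes a snapshot. The method makes up to $2q$ probes of each $f_i$ within distance $\epsilon/L$ of $\hat x$.
- **Sample call at $x$, of cost $d$.** The method names $x$ and any earlier snapshots. Then a fresh uniform index $i$ is drawn. The method receives $i$, $f_i(x)$ and $\nabla f_i(x)$, and makes up to $2q$ probes of $f_i$ within distance $\epsilon/L$ of the named snapshots.
- **Halt**, with any point as output.

Within a call, probes may be adaptive, answers are exact, and workspace is unlimited. Only the state survives the call. All rules are measurable, and all budgets are worst-case.

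VAMO with smoothing radius $\mu\le\epsilon/L$, run in finite precision, is such a method, with $M$ proportional to the word length. So are its variants with momentum or adaptive step sizes. The case $q=d$ includes FO-SVRG, and the cost is then of order $d$ times the usual gradient count.

### 3.4 Notations

Let $S$ and $N$ be the budgets for snapshot and sample calls, so $N=bT$ for VAMO. Put

$$
\kappa=\frac dq,\qquad s=\min\left\{\frac\sigma\epsilon,\sqrt n\right\},\qquad
\Gamma=\max\left\{1,\ \min\left\{\left(\frac n{\kappa^2}\right)^{1/6},\left(\frac n{\kappa M}\right)^{1/4}\right\}\right\}.
$$

The formula in the abstract is $d\sqrt n\,\Gamma\Lambda$. The letters $c$ and $C$ denote small and large universal constants. Information is measured in nats.

## 4 Lower Bounds for Snapshot Methods

### 4.1 From Gradient Noise to a Hard Instance

The hard instance makes the method find about $\Lambda/r$ hidden vectors in order, where $r\ge1$ is a parameter. Each vector is visible only in its own window along a clock coordinate. Three layers of noise hide it. In units of $\epsilon$, they are:

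1. Noise of size $s$ that is the same everywhere. Probes can remove it, but only along $O(q)$ directions per sample.
2. Noise of size $m$ that changes every $m/r$ windows. Only a nearby snapshot can remove it.
3. Noise of size $r$ that is attached to the hidden vector. It remains even when the method compares two visits to the same component.

These layers give the three terms in (1) below.

### 4.2 Complexity Analysis

**Theorem 1.** Let $d\ge n$ and $d\ge C\Lambda\ln d$. Suppose that a $(q,M)$-method solves the problem.

(i) For all real $1\le r\le m\le s$ with $\Lambda\ge Cr$,

$$
S>\frac{c\Lambda}{m}\qquad\text{or}\qquad N>\frac{c\Lambda}{r}\min\left\{s^2,\ \frac dq\,m^2,\ \frac nM\,r^2\right\}.\tag{1}
$$

(ii) If $\Lambda\ge Cs$, its cost exceeds $c\,ds\Lambda$.

The instance is built in Appendix B, and the theorem is proved in Appendix C. Optimizing $r$ and $m$ gives the main lower bound (Appendix D).

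**Corollary 1.** Suppose in addition that $\sigma^2\ge n\epsilon^2$ and $\Lambda\ge C\sqrt n$. Then the method has cost at least $c\,d\sqrt n\,\Gamma\Lambda$.

### 4.3 Memory and Fisher Information

The third term of (1) is the difficult one. It multiplies two effects: the method remembers a fraction $M/n$ of the components, and each comparison has signal-to-noise ratio $1/r^2$. The information in the state need not grow slowly at every step, because a component that returns can unlock something stored earlier. We instead track what the state reveals *together with $k$ random components*, and average over $k$.

**Proposition 1.** Let $W_1,\dots,W_n$ be i.i.d. with law $\gamma$, and let $\xi_i=\xi(W_i)$ be square-integrable vectors. Let the states $Z_0,Z_1,\dots$ each take at most $e^B$ values, with $\mathbb E[\xi_i\mid Z_0,(W_l)_{l\ne i}]=0$ for all $i$. At step $t$, a fresh uniform index $i_t$ is drawn, and $Z_{t+1}$ is a function of $Z_t$, $i_t$ and an observation $X(Z_t,i_t,W_{i_t})$. Suppose that for every state $z$, index $i$ and law $P$ of $W$,

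$$
\mathbb E_P\big\|\mathbb E_P[\xi(W)\mid X(z,i,W)]\big\|^2\le a\,\mathrm{KL}(P\|\gamma)+\tau.\tag{2}
$$

Then for every $N\le n/8$,

$$
\mathbb E\Big\|\mathbb E\Big[\sum_i\xi_i\ \Big|\ Z_N\Big]\Big\|^2\le200\,N\left(\frac{aB}n+\tau\right).
$$

When $\xi$ is the score of a parametric family, the left side is the trace of the Fisher information in the final state. The proof is in Appendix A.

## 5 A Matching Multi-Point Method

If $\kappa>\sqrt n$, take $m=r=1$. Otherwise, replace $M$ by $\min\{M,n/\kappa\}$, which leaves $\Gamma$ unchanged, and take

$$
m=\frac{\sqrt n}{\kappa\Gamma},\qquad r=\max\left\{1,\frac{\sqrt{M/\kappa}}{\Gamma}\right\}.\tag{3}
$$

Round $r$, $m$ and $m_0=\sqrt n$ down to powers of two.

Split the coordinates into $\lceil\kappa\rceil$ blocks of size at most $q$. A *sketch* $\mathcal Q$ keeps one uniformly random block, multiplies it by $\lceil\kappa\rceil$, and zeroes the rest. Thus $\mathcal Q\nabla f_i$ takes at most $q$ probes, $\mathbb E\mathcal Qv=v$, and $\mathbb E\|\mathcal Qv\|^2\le2\kappa\|v\|^2$. All sketches below are independent.

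**Algorithm 1.** Start at $x_0=0$. At iteration $t$, apply the first case that holds. In each case, $\delta_i=\nabla f_i(x_t)-\nabla f_i(x_{t'})$.

1. If $m_0\mid t$, compute $v_t=\nabla f(x_t)$ with $\lceil\kappa\rceil$ snapshot calls.
2. If $m\mid t$, let $t'=t-m$ and $b_0=\lceil\kappa m/\sqrt n\rceil$. Using $b_0$ snapshot calls at each of $x_t$ and $x_{t'}$, set
$$v_t=v_{t'}+\frac1{b_0n}\sum_{k\le b_0}\sum_{i\le n}\mathcal Q_{ki}\delta_i.$$
3. If $r\mid t$, let $t'=m\lfloor t/m\rfloor$ and $b=\lceil\kappa m^2\rceil$. Using $b$ sample calls at $x_t$ that name the snapshot $x_{t'}$, set
$$v_t=v_{t'}+\frac1b\sum_{k\le b}\mathcal Q_k\delta_{i_k}.$$
4. Otherwise, let $w$ be the largest power of two dividing $t$, and let $t'=t-w$. Store the indices $i_k$ and gradients from $b_1=\lceil\min\{M,w\sqrt n\}\rceil$ sample calls at $x_{t'}$. Then make $b_2=\lceil nw^2/b_1\rceil$ sample calls at $x_t$, with indices $i'_l$, and set
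$$v_t=v_{t'}+\frac n{b_1b_2}\sum_{k,l}\mathbf 1\{i_k=i'_l\}\,\delta_{i_k}.$$

Update $x_{t+1}=x_t-\eta v_t/\|v_t\|$, staying in place if $v_t=0$. Output a uniformly random one of $x_0,\dots,x_{T-1}$.

**Theorem 2.** For suitable $\eta$ and $T$, Algorithm 1 solves the problem at cost

$$O\big(dn+d\sqrt n\,\Gamma\Lambda\log^{3/2}n\big).$$

It can be run as a $(q,M')$-method with $M'=O\big((M+\log n)\log(dn\Lambda\sigma/\epsilon)\big)$, using only function values as probes.

The proof is in Appendix E. Together, Corollary 1 and Theorem 2 give the last three rows of Table 1.

## 6 Applications to VAMO

**Comparison with SGD.** Assume the dimension conditions of Theorem 1, $\Lambda\ge C$ and $\sigma^2/\epsilon^2\le n/M$. Taking $r=1$ and $m=\max\{1,s\sqrt{q/d}\}$ in (1) gives

$$
bT>\frac{cL\Delta\sigma^2}{\epsilon^4}\qquad\text{or}\qquad S>c\Lambda\min\left\{1,\frac\epsilon\sigma\sqrt{\frac dq}\right\}.
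$$

For $q=1$ the minimum equals $1$. Any two-point variant of VAMO therefore needs, up to constants, as many gradients as SGD or as many full passes as gradient descent.

**Long inner loops.** Now take $q=d$, $r=1$ and $m\le s$. With at most $c\Lambda/m$ snapshots, (1) forces $bT>c\Lambda m^2$. A rate of $O(1/T)$ with inner loops of length $\Theta(m)$ thus requires $b=\Omega(m^2)$. The proof of Chen and Ma's multi-point theorem fixes the inner-loop length at a constant. For small batches, no change of update rule can remove that restriction.

**Exact snapshots with a gradient table.** For $q=d$ and $M\le n$, under the conditions of Corollary 1, the optimal number of gradients is

$$\widetilde\Theta\big(\Lambda\min\{n^{2/3},\ n^{3/4}M^{-1/4}\}\big).$$

A table starts to help at about $n^{1/3}$ vectors. Matching SPIDER takes about $n$ vectors.

## 7 Conclusion

We have determined, up to logarithms, how the optimal cost of snapshot-based variance reduction depends on directions and memory. The match holds in high dimension and at high accuracy. For $\sigma^2\ll n\epsilon^2$, Theorem 1 still applies, but we do not claim that it is tight. The lower bound also uses fresh independent indices, so it does not cover shuffled orders that are known in advance.

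## A Proof of Proposition 1

In this appendix, norms and inner products are those of $L^2$. For $\mathcal A\subseteq[n]$, let $\Xi_{\mathcal A}=\sum_{i\notin\mathcal A}\xi_i$ and $W_{\mathcal A}=(W_i)_{i\in\mathcal A}$. Define

$$
\phi_t(k)=\operatorname*{avg}_{|\mathcal A|=k}\big\|\mathbb E[\Xi_{\mathcal A}\mid Z_t,W_{\mathcal A}]\big\|^2 .
$$

By hypothesis $\phi_0\equiv0$. We must bound $\phi_N(0)$, and may assume $N\ge1$.

**One step.** Fix $t$ and $\mathcal A$ with $|\mathcal A|=k\le n/2$. For $i\notin\mathcal A$, let $\mathcal G_i$ be generated by $Z_t$, $W_{\mathcal A}$ and $X(Z_t,i,W_i)$. Put

$$
Y=\mathbb E[\Xi_{\mathcal A}\mid Z_t,W_{\mathcal A}],\qquad Y_i=\mathbb E[\Xi_{\mathcal A\cup\{i\}}\mid\mathcal G_i],\qquad\zeta_i=\mathbb E[\xi_i\mid\mathcal G_i].
$$

Condition on $Z_t$, $W_{\mathcal A}$, $i_t=i$ and the observation. The mean of $\Xi_{\mathcal A}$ is then $Y$ if $i\in\mathcal A$, and $Y_i+\zeta_i$ otherwise. Jensen's inequality and orthogonality give

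$$
\begin{aligned}
\big\|\mathbb E[\Xi_{\mathcal A}\mid Z_{t+1},W_{\mathcal A}]\big\|^2
&\le\|Y\|^2+\frac1n\sum_{i\notin\mathcal A}\|Y_i+\zeta_i-Y\|^2\\
&\le\|Y\|^2+2\operatorname*{avg}_{i\notin\mathcal A}\big(\|Y_i-Y\|^2+\|\zeta_i\|^2\big).
\end{aligned}\tag{4}
$$

Since $Y$ is $\mathcal G_i$-measurable, $\langle Y_i,Y\rangle=\langle\Xi_{\mathcal A}-\xi_i,Y\rangle$. The average of this over $i\notin\mathcal A$ is $(1-\frac1{n-k})\|Y\|^2$. Also, $\mathcal G_i\subseteq\sigma(Z_t,W_{\mathcal A\cup\{i\}})$, so the average of $\|Y_i\|^2$ over $\mathcal A$ and $i$ is at most $\phi_t(k+1)$. Hence

$$
0\le\operatorname*{avg}_{\mathcal A,i}\|Y_i-Y\|^2\le\phi_t(k+1)-\Big(1-\frac2{n-k}\Big)\phi_t(k).\tag{5}
$$

Apply (2) to the law of $W_i$ given $(Z_t,W_{\mathcal A})$. This gives $\|\zeta_i\|^2\le aI(W_i;Z_t\mid W_{\mathcal A})+\tau$. Because the $W_i$ are independent, these mutual informations sum to at most $I(W_{\mathcal A^c};Z_t\mid W_{\mathcal A})\le B$. With $\nu=4aB/n+2\tau$, (4) and (5) yield

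$$
\phi_{t+1}(k)\le2\phi_t(k+1)-\phi_t(k)+\frac8n\phi_t(k)+\nu.\tag{6}
$$

**Averaging over $k$.** For $t\le N$, let $w_t(k)=(4N-2t-k)_+$ and $\Psi_t=\sum_{k\ge0}w_t(k)\phi_t(k)$. Only $k<4N\le n/2$ contribute.

Every integer $v$ satisfies $2(v+1)_+-v_+\le(v+2)_+$. Therefore $2w_{t+1}(k-1)-w_{t+1}(k)\le w_t(k)$. Summing (6) against $w_{t+1}$ gives

$$\Psi_{t+1}\le(1+8/n)\Psi_t+8N^2\nu,$$

so $\Psi_N\le8eN^3\nu$.

For $k\le N$, (5) gives $\phi_N(k)\ge(1-4/n)^k\phi_N(0)\ge\phi_N(0)/2$, while $w_N(k)\ge N$. Thus $\Psi_N\ge N^2\phi_N(0)/2$, and

$$\phi_N(0)\le16eN\nu\le200N(aB/n+\tau).\qquad∎$$

## B The Hard Instance

Fix $1\le r\le m\le s$ and an integer $K\ge1$, to be chosen below.

**Cutoffs.** Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Define

$$
\omega(v)=\psi(v+3)-\psi(v),\qquad\varphi(v)=5\int_{-\infty}^v\omega(v'/3)\,dv',\qquad\rho(y)=\omega(\|y\|/R)\,y,
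$$

where $R\ge1$ is a universal constant. These functions have the following properties.

- $\omega=1$ on $[-1,1]$, and $\omega=0$ outside $(-2,2)$.
- $0\le\varphi\le60$, $\varphi$ is nondecreasing, and $\varphi'=5$ on $[-3,3]$.
- $\rho$ is the identity on the ball of radius $R$, and $\|\rho\|\le2R$. Its Jacobian has norm at most $C_0=1+2\|\psi'\|_\infty$. Its second derivative is bounded independently of the dimension.

Let $\pi_0(\theta)=1-\psi(\theta+1)$, and $\pi_j(\theta)=\psi(\theta-j+2)-\psi(\theta-j+1)$ for $1\le j\le K$. These are nonnegative and sum to $1$ for $\theta\le K$. For $j\ge1$, $\pi_j$ vanishes unless $|\theta-j|<1$. Put $G_j(\theta)=\int_0^\theta\pi_j$. Then $G_j\le1$ for all $j$, and $G_j\ge0$ for $j\ge1$.

**Random vectors.** Write $x=(\theta,y,z_1,\dots,z_K)$, with clock $\theta\in\mathbb R$, $y\in\mathbb R^D$ and $z_j\in\mathbb R^{D'}$. Here $D'=\lfloor d/(4K)\rfloor$ and $D=d-1-KD'\ge d/2$.

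A centered isotropic Gaussian vector has *size* $v$ if its expected squared norm is $v^2$. Let $\delta\in(0,1)$ be a small universal constant. For $i\in[n]$, $j\in[K]$ and $0\le k\le K$, draw independently:

- $u_j\in\mathbb R^D$ and $p_j\in\mathbb R^{D'}$, of size $1$;
- $e_i,g_{ik},h_{ij}\in\mathbb R^D$, of sizes $\delta s$, $\delta m$ and $\delta r$.

**Components.** Let $a_j=\langle u_j,\rho(y)\rangle$ and $c_j=\langle p_j,\rho(z_j)\rangle$, with $c_0=3$ and $c_{K+1}=0$. Set

$$
\lambda_j=\omega(\theta-j)\big[\psi(c_{j-1})+\psi(c_j)+\psi(c_{j+1})\big],\qquad A=1+960\|\psi'\|_\infty,\qquad\ell=4m/r .
$$

The normalized components are $\tilde f_i=F+E_i$, where

$$
\begin{aligned}
F={}&\tfrac12\|y\|^2+\tfrac12\sum_j\|z_j\|^2+A\theta-2A\sum_{j=0}^KG_j(\theta)\psi(c_j-1)\\
&-\sum_{j=1}^K\big[\lambda_j\varphi(a_j)+\omega(\theta-j)\psi(a_j)\varphi(c_j)\big],\\
E_i={}&\langle e_i,y\rangle+\sum_{k=0}^K\omega(\theta/\ell-k)\langle g_{ik},\ell\rho(y/\ell)\rangle-5\sum_{j=1}^K\lambda_j\langle h_{ij},\rho(y)\rangle .
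\end{aligned}
$$

Near $\theta=j$, aligning $z_{j-1}$ with $p_{j-1}$ exposes a noisy copy of $u_j$. Aligning $y$ with $u_j$ then exposes $p_j$.

Call the draw *regular* if the following hold.

- For all $j,l$, $|\langle u_j,u_l\rangle-\mathbf 1\{j=l\}|\le\delta$ and $|\|p_j\|^2-1|\le\delta$.
- Every $e_i$, $g_{ik}$ and $h_{ij}$, and each of their averages over $i$, has norm at most twice its size.

**Lemma 1.** There are universal $R,\delta,L_0,C_2$ such that every regular draw satisfies the following, with $\tilde f=\frac1n\sum_i\tilde f_i$.

(a) Each $\tilde f_i$ is $L_0r$-smooth, and the variance of the component gradients is at most $s^2/16$.

(b) $\tilde f(0)-\inf\tilde f\le C_2K$.

(c) If $\|\nabla\tilde f(x)\|\le1/4$, then $c_K(x)>2$.

*Proof.* Regard $a_j$ and $c_j$ as free variables in $F$. For $j\in[K]$, put $\alpha_j=-\partial F/\partial a_j$ and $\alpha'_j=-\partial F/\partial c_j$. Both are sums of nonnegative terms and are bounded by a constant $C_1$ that depends only on $\psi$. At most four of the $\alpha_j$ are nonzero, and

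$$
\alpha_j\ge\lambda_j\varphi'(a_j),\qquad\alpha'_j\ge\omega(\theta-j)\psi(a_j)\varphi'(c_j).\tag{7}
$$

Take $R=8C_0C_1+1$.

(a) In the sum containing $G_j$, the second derivatives in $z$ form bounded diagonal blocks, and at most two terms have nonzero derivatives in $\theta$. In each sum containing $\omega$, at most four terms contribute at any point. Hence $\|\nabla^2F\|\le C$, and

$$\|\nabla^2E_i\|\le C\delta(m/\ell+r)\le2C\delta r.$$

Likewise, $\|\nabla E_i\|\le C\delta s$. The average $\bar E$ satisfies $\|\nabla\bar E\|\le C\delta s/\sqrt n\le C\delta$. For small $\delta$, we get $\|\nabla E_i\|\le s/4$ and $\|\nabla\bar E\|\le1/4$.

(b) We have $\tilde f(0)\le0$ and $\bar E(x)\ge-\|x\|/4$. Since $G_0(\theta)=\theta$ for $\theta\le0$,

$$F\ge\tfrac12\|(y,z)\|^2+A|\theta|-2A(K+1)-960 .$$

Adding these bounds proves (b).

(c) Here $\|\nabla F(x)\|\le1/2$. The gradient has blocks

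$$\nabla_yF=y-\nabla\rho(y)^\top\sum_j\alpha_ju_j,\qquad\nabla_{z_j}F=z_j-\alpha'_j\nabla\rho(z_j)^\top p_j .$$

By the choice of $R$, $\|y\|<R$ and $\|z_j\|<R$, so $\rho$ is the identity near these points. Taking inner products with $u_j$ and $p_j$ gives, for small $\delta$,

$$a_j\ge\alpha_j-1\ge-1,\qquad c_j\ge\alpha'_j-1\ge-1.$$

Suppose that $|\theta-j|\le1$ and $\lambda_j\ge1$. If $a_j\le3$, then (7) gives $\alpha_j\ge5$ and so $a_j\ge4$, a contradiction. Thus $\psi(a_j)=1$, and the same argument gives $c_j>3$.

Now let $\Sigma=\sum_j\pi_j(\theta)\psi(c_j-1)\in[0,1]$. We have $|\partial_\theta F-A(1-2\Sigma)|\le A-1$, so $0<\Sigma<1$. The set $\mathcal K=\{j:\pi_j(\theta)>0\}$ consists of at most two consecutive indices. Since $\Sigma>0$, one of them has $c_l>2$. Therefore $\lambda_j\ge1$ for every $j\ge1$ in $\mathcal K$, and the previous paragraph gives $c_j\ge3$ on all of $\mathcal K$. It follows that $\sum_j\pi_j(\theta)=\Sigma<1$. This forces $\theta>K$ and $\mathcal K=\{K\}$. ∎

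**Scaling.** Enlarge $L_0$ so that $L_0\ge2C_0$. Set

$$
\chi=\frac{4L_0r\epsilon}L,\qquad f_i(x)=4\epsilon\chi\,\tilde f_i(x/\chi),\qquad K=\Big\lfloor\frac{\Lambda}{16L_0C_2r}\Big\rfloor\asymp\frac\Lambda r .
$$

A regular draw then satisfies Assumptions 1 and 2 and has gap at most $\Delta$. In normalized units, the target gradient norm is $1/4$, and the probe radius is at most $1/(8C_0)$.

The dimension condition makes $D$ and $D'$ exceed any prescribed constant times $\ln d$. Each of the at most $d^3$ regularity conditions fails with probability at most $2\exp(-c\delta^2D')$, by Gaussian and chi-square tail bounds. So the draw is regular with probability at least $0.99$.

## C Proof of Theorem 1

We work in normalized units. Suppose that a method violates (i) or (ii). For (ii), take $r=m=s$.

Make the method halt with output $0$ whenever it would exceed its budget or name a snapshot that it has not created. The point *proposed* by a state is its sample point, new snapshot or output. At most $d^2$ points are proposed in a run.

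### C.1 Stages

Obtain $\tilde f_i^{[j]}$ from $\tilde f_i$ by two substitutions:

- replace $\psi(a_l)$, $\psi(c_l)$ and $\psi(c_l-1)$ by $0$ for all $l\ge j$;
- replace $\varphi(a_j)$ by $\varphi(0)+5a_j$.

This function does not involve $p_l$ for $l\ge j$, nor $u_l$ and $h_{il}$ for $l>j$. It involves $u_j$ and $h_{ij}$ only through the term $-5\lambda_j\langle u_j+h_{ij},\rho(y)\rangle$, where now $\lambda_j=\omega(\theta-j)\psi(c_{j-1})$.

For a regular draw, if $|a_l(x)|,|c_l(x)|\le1/2$ for all $l\ge j$, then $\tilde f_i=\tilde f_i^{[j]}$ on a neighborhood of the probe ball around $x$.

The *staged run* starts in stage $1$. In stage $j$, calls are answered with $\tilde f_i^{[j]}$. As soon as the current state proposes a point with $|a_j|>1/2$, stage $j$ is *completed*, and stage $j+1$ starts from that same state. The run stops when the method halts or stage $K$ is completed.

Let $\mathcal E$ be the event that, for some $l$, a point proposed in a stage $j\le l$ has $|c_l|>1/2$ or $|a_{l+1}|>1/2$, where $a_{K+1}=0$. These points are independent of $(p_l,u_{l+1})$. Hence

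$$\Pr(\mathcal E)\le4Kd^2e^{-D'/(32R^2)}\le0.01 .$$

For a regular draw outside $\mathcal E$, every sample point and snapshot used in stage $j$ meets the agreement condition above. The staged run then agrees with the true run. By Lemma 1(c), the true run can succeed only if all $K$ stages are completed.

### C.2 One Stage

Fix $j$. Write $u=u_j$, $H_i=u+h_{ij}$ and $\xi_i=\sqrt D\,h_{ij}/(\delta r)\sim N(0,I)$. Let $Z_0$ be the state at the start of stage $j$, or a dummy halting state if the stage is never reached. The vectors $u,\xi_1,\dots,\xi_n$ play no part in producing $Z_0$, and later indices are fresh.

A *continuation* runs the method from $Z_0$ against $\tilde f_i^{[j]}$. It ignores the completion test and the forced halts. We will truncate it so that it proposes at most $d^2$ points $x_t$.

Let $u'$ be an independent copy of $u$. Let $w$ maximize $\langle w,u+u'\rangle$ among the vectors $\pm\rho(y_t)$, where $y_t$ is the $y$-block of $x_t$.

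**Lemma 2.** There is a universal $c_*>0$ with the following property. If $\mathbb E\langle w,\sum_i\xi_i\rangle\le c_*r\sqrt D$, then $\Pr(\max_t|a_j(x_t)|>1/2)\le0.01$.

*Proof.* The points are independent of $u'$, so

$$\varepsilon':=\mathbb E\max_t|\langle\rho(y_t),u'\rangle|\le2R\sqrt{2\ln(2d^2)/D}.$$

By the definition of $w$,

$$
\mathbb E\max_t|a_j(x_t)|\le\mathbb E\langle w,u+u'\rangle+\varepsilon'\le\mathbb E\langle w,u-u'\rangle+3\varepsilon' .
$$

The centered Gaussian vector $u-u'-(\delta r)^{-2}\sum_ih_{ij}$ is uncorrelated with $u+u'$ and with every $H_i$. The vector $w$ depends on $u,u',h_{1j},\dots,h_{nj}$ only through those quantities, so the two vectors are independent. Therefore

$$
\mathbb E\langle w,u-u'\rangle=\frac1{\delta r\sqrt D}\,\mathbb E\Big\langle w,\sum_i\xi_i\Big\rangle\le\frac{c_*}\delta .
$$

For small $c_*$ and large $d$, the expected maximum is at most $1/200$. Markov's inequality finishes the proof. ∎

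The next lemma will verify hypothesis (2).

**Lemma 3.** Under $\gamma$, let $\xi\sim N(0,I_D)$ be independent of $\xi'$. Let $X$ consist of $\xi'$ and at most $k$ linear functionals of $\xi$, each chosen from $\xi'$ and the earlier answers. Then every law $P$ of $(\xi,\xi')$ satisfies

$$\mathbb E_P\|\mathbb E_P[\xi\mid X]\|^2\le4\,\mathrm{KL}(P\|\gamma)+2k .$$

*Proof.* We may assume that the divergence is finite and that there are exactly $k\le D$ orthonormal functionals. Let $\Pi$ project onto their span. Under $\gamma$, the answers are i.i.d. standard normal. Given $X$, the vector $(I-\Pi)\xi$ is standard normal on the orthogonal complement. With $v=\mathbb E_P[(I-\Pi)\xi\mid X]$, it follows that

$$
\mathbb E_\gamma\exp\Big(\langle v,(I-\Pi)\xi\rangle-\tfrac12\|v\|^2+\tfrac14\|\Pi\xi\|^2\Big)=2^{k/2}.
$$

The Donsker–Varadhan inequality $\mathbb E_Pg\le\mathrm{KL}(P\|\gamma)+\ln\mathbb E_\gamma e^g$ gives

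$$\tfrac12\mathbb E_P\|v\|^2+\tfrac14\mathbb E_P\|\Pi\xi\|^2\le\mathrm{KL}(P\|\gamma)+k/2 .$$

Finally, $\|\mathbb E_P[\xi\mid X]\|^2=\|v\|^2+\|\Pi\xi\|^2$. ∎

### C.3 Proof of Part (i)

Let $V=\min\{s^2,\kappa m^2,nr^2/M\}\le n$ and $N_0=\lfloor c'V\rfloor$, for a small universal $c'\le1/8$.

A snapshot is *near $j$* if its clock is within $3\ell$ of $j$. Stage $j$ is *assisted* if it contains a snapshot call, or a sample call that names a snapshot near $j$. It is *quick* if it is unassisted and is completed within $N_0$ calls. We show that each stage is quick with probability at most $0.01$.

Run the continuation for $N_0$ steps. Freeze it at any state that halts or would make the stage assisted. If stage $j$ is quick, this continuation proposes a point with $|a_j|>1/2$.

**Setting up Proposition 1.** Choose $k$ with $|j-k\ell|\le\ell/2$. Condition on the seed, on $u$ and $u'$, and on all vectors of the instance other than $(e_i,g_{ik},h_{ij})_{i\le n}$. Let $W_i$ be this triple, rescaled to be standard Gaussian in $\mathbb R^{3D}$. Its third block is $\xi_i$, and the hypothesis on $Z_0$ holds.

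Augment the state by the state that has so far maximized $|\langle\rho(y_t),u+u'\rangle|$. The augmented state takes at most $e^{3Md}$ values, and its final value determines $w$.

**Verifying (2).** Up to a known function, $\tilde f_i^{[j]}(x)$ equals

$$
\big\langle e_i+\beta(x)g_{ik}+\beta'(x)H_i,\ y\big\rangle,
$$

where

$$\beta=\omega(\theta/\ell-k)\,\omega\big(\|y\|/(R\ell)\big),\qquad\beta'=-5\lambda_j\,\omega(\|y\|/R)$$

are known functions. We have $|\beta'|\le5$. Since $\ell\ge4$, $\beta'\ne0$ implies $\beta=1$. Both functions vanish on a neighborhood of the probe ball of any snapshot that is not near $j$.

The answers to a call at $x$ are thus determined by:

- the vector $e_i+\beta(x)g_{ik}+\beta'(x)H_i$;
- the scalars $\langle g_{ik},y\rangle$ and $\langle H_i,y\rangle$;
- at most $2q$ adaptive linear functionals of $e_i$.

The plane in $\mathbb R^3$ spanned by $(1,0,0)$ and $(0,m,\beta'r)$ contains $(s,\beta m,\beta'r)$. Choose an orthonormal basis $o_1,o_2,o_3$ with $o_1$ parallel to this last vector and $o_2$ in the plane. The third coordinates satisfy

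$$|o_{13}|\le5r/s,\qquad|o_{23}|\le5r/m.$$

Rotate the three blocks of $W_i$ by this basis. Under $\gamma$, this gives independent standard Gaussian vectors $\xi^{(1)},\xi^{(2)},\xi^{(3)}$, with $\xi_i=\sum_lo_{l3}\xi^{(l)}$. The vector $e_i$ is a combination of $\xi^{(1)}$ and $\xi^{(2)}$ only.

The answers are therefore determined by all of $\xi^{(1)}$, by $2q+1$ adaptive functionals of $\xi^{(2)}$, and by one functional of $\xi^{(3)}$. Apply Lemma 3 to each $\xi^{(l)}$, taking the other two as $\xi'$. By Jensen's inequality and $\|v_1+v_2+v_3\|^2\le3\sum_l\|v_l\|^2$, hypothesis (2) holds with

$$
a=12,\qquad\tau=C\Big(\frac{Dr^2}{s^2}+\frac{qr^2}{m^2}+1\Big).
$$

Frozen states observe nothing, so Lemma 3 gives (2) for them as well.

**Applying Proposition 1.** Since $Md/n\ge1$ and $D\ge d/2$, the conditional mean of $\sum_i\xi_i$ given the final augmented state has second moment at most

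$$
CN_0\,Dr^2\Big(\frac M{nr^2}+\frac1{s^2}+\frac1{\kappa m^2}\Big)\le3Cc'Dr^2 .
$$

As $\|w\|\le2R$, the Cauchy–Schwarz inequality gives the hypothesis of Lemma 2 for small $c'$. Stage $j$ is thus quick with probability at most $0.01$.

**Counting stages.** By Markov's inequality, with probability at least $0.96$ at most $K/4$ stages are quick. At most $S+S(6\ell+1)\le28Sm/r$ stages are assisted. Every other completed stage uses more than $c'V$ sample calls, so there are at most $N/(c'V)$ of these.

If (1) fails and $c$ is small, each of the last two counts is at most $K/4$. Then, with probability at least $0.96$, not all stages are completed.

Hence the draw is regular and the method succeeds with probability at most $0.04+\Pr(\mathcal E)\le0.05$. On some regular draw, its success probability is below $1/10$. This is a contradiction. ∎

### C.4 Proof of Part (ii)

Now call a stage quick if it is completed at cost at most $c'Dr^2$. Stop the continuation before its cost exceeds this amount. It then receives at most $4c'Dr^2$ real numbers.

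Condition on everything except $\xi_1,\dots,\xi_n$. Each number received is an affine function of a single $\xi_i$. Orthogonalize it against the earlier functionals of that $\xi_i$. It then changes the conditional mean of $\sum_i\xi_i$ either by zero or by a fresh standard normal multiple of a previously determined unit vector. So the final conditional mean has second moment at most $4c'Dr^2$, and Lemma 2 applies for small $c'$.

With probability at least $0.96$, at most $K/4$ stages are quick. Since $r=s$ and $K\asymp\Lambda/s$, a cost of $cds\Lambda$ pays for at most $K/4$ other completed stages. The contradiction follows as in part (i). ∎

## D Proof of Corollary 1

Here $s=\sqrt n$. If $\kappa>\sqrt n$ or $\kappa M>n$, then $\Gamma=1$ and Theorem 1(ii) applies.

Otherwise, $\Gamma^3\le\sqrt n/\kappa$ and $\Gamma^2\le\sqrt{n/(\kappa M)}$, with equality in at least one. The parameters (3) then satisfy

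$$
1\le r\le m\le\sqrt n,\qquad r^2\le M,\qquad\kappa m^2\le n,\qquad\kappa m^2\le\frac{nr^2}M,\tag{8}
$$

with equality in the last relation when $r>1$. Moreover,

$$
\frac n{\kappa m}=\sqrt n\,\Gamma,\qquad
\frac{\kappa m^2}r=\sqrt n\,\Gamma\min\Big\{\frac{\sqrt n}{\kappa\Gamma^3},\frac{\sqrt{n/(\kappa M)}}{\Gamma^2}\Big\}=\sqrt n\,\Gamma.\tag{9}
$$

By (8), the minimum in (1) equals $\kappa m^2$. By (9), a method of cost at most $cd\sqrt n\,\Gamma\Lambda$ has $S\le c\Lambda/m$ and $N\le c\Lambda\kappa m^2/r$. This contradicts (1). ∎

## E Proof of Theorem 2

**Error.** Each step has length at most $\eta$, so $\|\delta_i\|\le L\eta(t-t')$. In cases 2–4, given the past, $v_t-v_{t'}$ is an unbiased estimate of $\nabla f(x_t)-\nabla f(x_{t'})$. In units of $(L\eta)^2$, its variance is bounded as follows.

- In case 2, it is at most $2\kappa m^2/(b_0n)\le2m/\sqrt n$.
- In case 3, it is at most $2\kappa m^2/b\le2$.
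- In case 4, two summands are independent unless they share $k$ or $l$. Expanding the square bounds the variance by
$$w^2\Big(\frac1{b_1}+\frac1{b_2}+\frac n{b_1b_2}\Big)\le3,$$
because $w<r$ and (8) give $w^2\le b_1\le n$.

Follow the links $t\to t'$ back to case 1. This deterministic chain has at most $\log_2n$ links of case 4, one of case 3, and $m_0/m$ of case 2. Their errors are martingale differences. Hence

$$\mathbb E\|v_t-\nabla f(x_t)\|^2\le(4+3\log_2n)(L\eta)^2 .$$

**Descent.** Smoothness gives

$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|v_t-\nabla f(x_t)\|+L\eta^2/2 .$$

Take $\eta=c\epsilon/(L\sqrt{\log n})$ and $T=\lceil16\Delta/(\eta\epsilon)\rceil=O(\Lambda\sqrt{\log n})$. Summing over $t$ gives $\mathbb E\|\nabla f(\bar x)\|\le\epsilon/8$.

**Cost.** The first iteration costs $O(dn)$. After that, the average cost per iteration, divided by $d$, is

$$
O(\sqrt n),\qquad O\Big(\frac n{\kappa m}+\sqrt n\Big),\qquad O\Big(\frac{\kappa m^2}r\Big),\qquad O\Big(\sqrt n\log n+\frac{nr}M\Big)
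$$

in the four cases. For the last bound, scale $w$ occurs at most $T/w$ times and uses $O(w\sqrt n+nw^2/M)$ calls each time.

If $\kappa>\sqrt n$, only cases 1 and 2 occur, and they contribute $O(\sqrt n)$. Otherwise, (8) and (9) bound the total by $O(\sqrt n(\Gamma+\log n))$, since case 4 occurs only when $r>1$. Multiplying by $dT$ gives the stated cost.

**Memory and precision.** The method stores $O(\log n)$ pairs $(x_{t'},v_{t'})$, at most $\lceil M\rceil$ indexed gradients, and $O(1)$ accumulators and counters. The sketches and the output time are read from the seed. Along the run,

$$\|\nabla f_i\|\le\sqrt n\,\sigma+\sqrt{2L\Delta}+L\eta T.$$

Let $U$ be a sufficiently large fixed power of $dn\Lambda\sigma/\epsilon$. Round stored gradient quantities to multiples of $\epsilon/U$, and round steps toward zero to multiples of $\eta/U$. Replace derivative probes by forward differences of width $\eta/U$, which take $q+1\le2q$ values per block. Each stored number then needs $O(\log U)$ bits.

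The error analysis applies to the exact estimators along the computed trajectory. It used only that steps have length at most $\eta$ and that $x_t$ is fixed before its randomness is drawn. Each computed $v_t$ differs from the exact estimator by polynomially many errors, each of size $O(\epsilon/U)$ times a polynomial factor. For $U$ large enough, these errors and the rounding of steps add at most $\epsilon/8$ to the bound on $\mathbb E\|\nabla f(\bar x)\|$. Markov's inequality then gives success with probability at least $3/4$. ∎
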